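\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Single Coin Toss Can Make Three-Player Extensive-Form Games with Random Payoffs PPAD-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou's sequence-form path-following methods for Nash equilibria perform well on two families of trees whose terminal payoffs are independent uniform integers in $[-10,10]$. This paper asks how far such performance can extend when the payoff law is kept and the game form is arbitrary. For a fixed number of players and no chance moves, an equilibrium can be found in linear time with probability tending to one. We show that one fair coin toss at the root changes this. For every $q\ge2$, we construct three-player forms with perfect recall whose only chance move has $q$ equally likely actions. With probability at least $1-e^{-cq}$ over the payoffs, every equilibrium of a fixed inverse-polynomial accuracy reveals a solution to a given instance of a PPAD-complete problem. Here $c>0$ is a very small absolute constant. Unless PPAD has randomized polynomial-time algorithms, the best success probability that a polynomial-time method can guarantee on such forms is therefore $e^{-\Theta(q)}$. For two players, we prove hardness with probability tending to one when the chance move may have polynomially many actions.
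\end{abstract}

\noindent\textbf{Keywords:} Extensive-Form Game, Sequence Form, Nash Equilibrium, Random Payoffs, PPAD

\section{Introduction}\label{sec:intro}

An extensive-form game~\cite{Kuhn} has two ingredients. Its form specifies who moves, what each player knows, and where chance intervenes. Its payoffs specify how the players value the outcomes. Algorithms for Nash equilibria~\cite{Nash} are often evaluated by fixing the form and drawing the payoffs at random. This paper studies whether random payoffs make the computation easy for every form with perfect recall.

The sequence form~\cite{vS} describes strategies by polytopes of linear size and supports pivoting methods for two players~\cite{KMvS,vSET}. Hou~\cite{Hou} recently used it to develop two interior-point path-following methods for any number of players. The evidence for their efficiency comes from two families of trees with payoffs drawn uniformly from the integers between $-10$ and $10$. The first family has three players and no chance moves. The second has four players and one chance move with three equally likely actions. This design raises two questions. Can some improvement of these methods be efficient on all forms under this payoff law? Does so little chance matter?

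Existing results do not answer these questions. Computing a Nash equilibrium is PPAD-hard~\cite{DGP,CDT}, and finding the equilibrium selected by several classical homotopies is PSPACE-complete~\cite{GPS}. PPAD-hardness survives random perturbations of inverse-polynomial size~\cite{CDT}. The closest result to ours, due to Boodaghians, Brakensiek, Hopkins and Rubinstein~\cite{BBHR}, shows that it survives perturbations of small constant size in bimatrix games. In these smoothed results, the hard instance is written into the payoffs before the noise is added. When the payoffs are noise alone, B\'ar\'any, Vempala and Vetta~\cite{BVV} find equilibria of Gaussian or uniform bimatrix games in polynomial time with high probability. Arieli and Babichenko~\cite{AB} study random payoffs under perfect information, where backward induction applies. We know of no earlier PPAD-hardness result in which all payoffs are independent and identically distributed.

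This paper proves such a result and, for three or more players, determines how much chance it needs. Fix $n\ge3$ players and Hou's payoff law, and let the only chance move have $q$ equally likely actions at the root. For $q=1$, an elementary observation solves every form with probability tending to one (Theorem~\ref{thm:easy}). For every $q\ge2$, there are forms on which inverse-polynomial approximation is PPAD-hard for all but an $e^{-cq}$ fraction of the payoffs (Theorem~\ref{thm:main}). The exponent has the right order, since a trivial algorithm succeeds with probability at least $21^{-nq}$. The constant $c$ is very small, and the forms are built for the purpose. The results limit general guarantees and make no prediction about the particular trees in~\cite{Hou}.

The proof has two parts. First, when chance has many actions, averaging cancels random payoffs, while a free choice among terminal histories favors the player who makes it. The form alone can thus create incentives, which gives hardness for two players (Theorem~\ref{thm:two}). Second, we use these incentives to force the players to produce more randomness than they consume. One player holds a hidden random string while the other two generate a longer one, and the roles then rotate. The main difficulty is that the distribution of a string is part of the equilibrium, so it may be correlated with the payoffs it is supposed to average. We overcome this by having another player select among many independent copies of the continuation.

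Several ingredients come from elsewhere. Pairing each variable with a monitoring player, and forcing uniform play by hide-and-seek, follow Daskalakis, Goldberg and Papadimitriou~\cite{DGP}. Replacing chance by the players' own mixing goes back to jointly controlled lotteries~\cite{AM}. The selection among copies borrows the idea of a seeded extractor~\cite{NZ}, and the rotation of roles resembles unbounded randomness expansion with quantum devices~\cite{CY}.

Section~\ref{sec:prelim} fixes the model and treats the easy cases. Section~\ref{sec:stage} builds incentives from random payoffs. Section~\ref{sec:coin} reduces chance to one coin toss and proves the main theorem. Section~\ref{sec:limits} gives the consequences for algorithms, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{form} is a finite extensive-form game with perfect recall whose payoffs are left unspecified. Table~\ref{tab:not} lists the notation. We pass freely between realization plans and behavioral strategies, fixing arbitrary behavior wherever a player's own plan vanishes.

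\begin{table}[ht]
\centering
\caption{Notation for Forms and Random Games}\label{tab:not}
\begin{tabular}{ll}
\toprule
Symbol & Explanation\\
\midrule
$|F|$, $Z$ & Number of histories and set of terminal histories of the form $F$\\
$\mathcal F(n,q)$ & Forms with $n$ players whose only chance move is at the root\\
 & and has $q$ equally likely actions ($q=1$ means no chance)\\
$\Gamma(F)$ & Game on $F$ with all payoffs independent and uniform on $\{-10,\dots,10\}$\\
$\Lambda=\prod_i\Lambda^i$ & Set of realization-plan profiles\\
$g^i(\gamma)$ & Expected payoff of player $i$ under $\gamma\in\Lambda$\\
$\bar u>0$ & Expected maximum of two independent payoffs\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}
A profile $\gamma\in\Lambda$ is an \emph{$\varepsilon$-equilibrium} if $g^i(\tilde\gamma^i,\gamma^{-i})\le g^i(\gamma)+\varepsilon$ for every player $i$ and every $\tilde\gamma^i\in\Lambda^i$.
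\end{definition}

\begin{theorem}\label{thm:easy}
For $F\in\mathcal F(n,1)$, a pure Nash equilibrium of $\Gamma(F)$ can be found in linear time with probability at least $1-(1-21^{-n})^{|Z|}$. For $F\in\mathcal F(n,q)$, any fixed pure profile is a Nash equilibrium with probability at least $21^{-nq}$.
\end{theorem}
\begin{proof}
A terminal history pays $10$ to all players with probability $21^{-n}$, and a profile that reaches only such histories is an equilibrium. Without chance, every terminal history is the outcome of some pure profile, so it suffices to scan $Z$. In general, a pure profile reaches exactly $q$ terminal histories.
\end{proof}

Our reductions start from \textsc{Pure-Circuit}. An instance has a set $V$ of nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following rules.
\begin{itemize}
\item A \textsc{nor} gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
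\item A \textsc{purify} gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{theorem}[Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM}]\label{thm:pc}
\textsc{Pure-Circuit} is PPAD-complete.
\end{theorem}

For $x\in[0,1]^V$, put $f_v(x)=2-3x_u-3x_{u'}$ if $v$ is the output of a \textsc{nor} gate with inputs $u,u'$. Put $f_v(x)=4x_u-1$ and $f_{v'}(x)=4x_u-2$ if $v,v'$ are the outputs of a \textsc{purify} gate with input $u$. Call $x$ \emph{consistent} if, for every $v$,
\[
f_v(x)\le0\ \Rightarrow\ x_v\le0.1,\qquad f_v(x)\ge1\ \Rightarrow\ x_v\ge0.9 .
\]

\begin{lemma}\label{lem:round}
If $x$ is consistent, then a solution is obtained by assigning $0$ where $x_v\le0.1$, $1$ where $x_v\ge0.9$, and $\bot$ elsewhere.
\end{lemma}
\begin{proof}
At a \textsc{nor} gate, two inputs $0$ give $f_v\ge1.4$, and one input $1$ gives $f_v\le-0.7$. At a \textsc{purify} gate, input $0$ gives $f_v,f_{v'}<0$, and input $1$ gives $f_v,f_{v'}>1$. Moreover, $f_v\ge1$ if $x_u\ge1/2$, and $f_{v'}\le0$ otherwise.
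\end{proof}

\section{Incentives from Random Payoffs}\label{sec:stage}

Throughout, $K\ge K_0$ is a power of two, where $K_0$ is a sufficiently large fixed power of two. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in the estimates involving $K$ are absolute and do not depend on $K_0$.

\subsection{Stages and Blocks}

A \emph{stage of order $K$} is a part of a form that begins at $m=K^{18}$ pairwise incomparable histories, called its \emph{entries}. Only two \emph{active} players move in it. Each of them has the same record of past information sets and actions at all entries. No information set of the stage contains a history outside the stage. Some entries are grouped into blocks, and at most one, the \emph{exit} $0$, leads to later stages. The other entries are terminal.

Under a given profile, we write the probability of entry $b$ as $\rho w_b$, where $\rho>0$ and $w\in[1/2,2]^m$. Only stages that admit such a representation will be analyzed. We call $w$ \emph{flat} if $|w_b-1|\le10^{-3}$ for all $b$. A \emph{weighted payoff} is a sum over entries of $w_b$ times a conditional expected payoff. A deviation within the stage leaves the entry probabilities unchanged. Hence, in an $\varepsilon$-equilibrium, it raises the deviator's weighted payoff by at most $\varepsilon/\rho$.

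A \emph{variable} $v$ is a pair of information sets with actions $\{0,1\}$. At the first, one active player, the \emph{picker}, chooses a bit $a$. At the second, the other active player, the \emph{monitor}, makes a guess $\hat a$ without seeing that bit. Each of the two sets contains all histories at which the respective move is made, across entries and blocks. Write $x_v=\Pr[a=1]$ and $y_v=\Pr[\hat a=1]$. There are two kinds of blocks.

\begin{itemize}
\item A \textbf{reward block} for $v$ has $K^{11}$ groups, each with $K^6$ \emph{ordinary} entries and $K^4$ \emph{anchor} entries. The picker chooses $a$ at $v$. After an ordinary entry, the monitor guesses at $v$, and the game ends if $\hat a=a$. After a wrong guess or an anchor entry, the picker makes a final binary choice. The information set of this choice is determined by $v$, $a$ and the group.
\item A \textbf{signal block} for $v$ has $K^{13}$ entries. It is specified by an observed variable $u$ with the same picker and a set $E\subseteq\{0,1\}^2$. The picker chooses $a$ at $u$, and the monitor guesses $\hat a$ at $v$. If $(a,\hat a)\in E$, the monitor makes a final binary choice at a singleton information set. Otherwise the game ends.
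\end{itemize}

A final choice benefits the player who makes it. In a Nash equilibrium it could also serve as a threat, through ties or unreached information sets. The block sizes are chosen to prevent this. Signal blocks are too small to matter to the picker. In reward blocks, the large groups make ties rare, and the anchors ensure that the final choices are reached whatever the monitor does.

A \emph{reward cell} is the part of a reward block that follows a given bit $a$ at a given variable. Let $\omega$ be the probability of the guess $1-a$, and let $z$ be the picker's behavior at the final choices of the cell. Conditional on the moves that define the cell, let $R(\omega,z)$ be the picker's weighted payoff from the block. Set
\[
R^*(\omega)=\max_zR(\omega,z),\qquad \Delta(\omega,z)=R^*(\omega)-R(\omega,z).
\]
Let $Q_{\hat a}(z)$ be the monitor's corresponding weighted payoff from the ordinary entries when the guess is $\hat a$. A \emph{signal cell} is the part of a signal block that follows a given pair $(a,\hat a)$ at given variables. Let $Y$ be the monitor's conditional weighted payoff in it under optimal final choices.

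\begin{definition}\label{def:reg}
Given a constant $\kappa$, a stage is \emph{regular at $w$} if the following hold. Each reward block has a number $C\in[K^{14}/\kappa,\kappa K^{14}]$ such that, for all of its cells and all $\omega$, $z$ and $\hat a$,
\begin{align}
|R^*(\omega)-\omega C|&\le\kappa K^{13},\label{eq:R}\\
|Q_{\hat a}(z)|&\le\kappa K^{12}+\kappa K^6\Delta(\omega,z).\label{eq:Q}
\end{align}
Each cell of a signal block $B$ satisfies
\begin{equation}\label{eq:Y}
\Big|Y-\mathbf 1[(a,\hat a)\in E]\;\bar u\sum_{b\in B}w_b\Big|\le\kappa K^{12}.
\end{equation}
\end{definition}

Regularity depends only on the active players' payoffs in the blocks of the stage. The next lemma fixes $\kappa$ and is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
There is an absolute constant $\kappa$ with the following property. Consider a stage with at most $K^{73}$ cells, and fix $w^0\in[1/2,2]^m$. With probability $1-e^{-\Omega(K)}\ge1/2$, the stage is regular at every $w\in[1/2,2]^m$ with $\|w-w^0\|_\infty\le K^{-7}$.
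\end{lemma}

We also use a trivial bound. Under any behavior, the picker's weighted payoff from a signal block is at most $20K^{13}$ in absolute value, and that from the exit is at most $20$.

\subsection{The Circuit Stage}

Fix an instance of \textsc{Pure-Circuit}, and let $K\ge|V|^2$. The \emph{circuit stage} has no exit. It has a variable and a reward block for each $v\in V$, with the same picker for all variables. Write $x_v-f_v(x)$ as a sum of at most nine terms of the form $\pm x_u$ or $\pm1$. Each term receives a signal block for $v$ as follows.
\[
\begin{array}{l|cccc}
\text{Term} & +x_u & -x_u & +1 & -1\\\hline
\text{Observed variable} & u&u&v&v\\
E & \{(1,1)\} & \{(1,0)\} & \{(0,1),(1,1)\} & \{(0,0),(1,0)\}
\end{array}
\]
There are at most $10|V|$ blocks with at most $2K^{17}$ entries each, so they fit in the stage.

\begin{lemma}\label{lem:circuit}
Suppose that an $\varepsilon$-equilibrium enters the circuit stage with $\rho\ge\varepsilon$ and flat $w$, and that the stage is regular at $w$. Then $(x_v:v\in V)$ is consistent.
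\end{lemma}
\begin{proof}
Every deviation within the stage gains at most $1$ in weighted payoff. Fix $v$. The picker could optimize the final choices in the reward block of $v$, so the expectation of $\Delta$ over the bit $a$ is at most $1$. By~\eqref{eq:Q}, the monitor's guess changes his payoff from that block by $O(K^{12})$.

Let $G_{\hat a}$ be the monitor's weighted payoff from all blocks for $v$ when he guesses $\hat a$ and optimizes his final choices. By~\eqref{eq:Y} and flatness,
\[
G_1-G_0=\bar uK^{13}\big(x_v-f_v(x)+\theta\big)+O(K^{12}),\qquad|\theta|\le0.009 .
\]
Suppose that $f_v(x)\le0$ and $x_v>0.1$. Then $G_1-G_0=\Omega(K^{13})$. Since $(1-y_v)(G_1-G_0)\le1$, we get $y_v\ge3/4$. By~\eqref{eq:R} and the trivial bound, with optimal final choices the picker's payoff from bit $0$ at $v$ exceeds that from bit $1$ by at least
\[
(2y_v-1)C-O(|V|K^{13})=\Omega(K^{14}).
\]
Switching to bit $0$ gains at least $0.1$ times this amount, a contradiction. The case $f_v(x)\ge1$ and $x_v<0.9$ is symmetric.
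\end{proof}

\begin{theorem}\label{thm:two}
From an instance of \textsc{Pure-Circuit}, one can construct in polynomial time a two-player form $F$ with one uniform chance move at the root, followed by at most three binary moves, with the following property. With probability $1-\exp(-\Omega(|F|^{1/18}))$, every $|F|^{-1}$-equilibrium of $\Gamma(F)$ yields a solution in polynomial time.
\end{theorem}
\begin{proof}
Take the least admissible $K$, and let chance select an entry of the circuit stage. Then $w=\mathbf 1$, $\rho=K^{-18}$ and $K^{18}\le|F|\le16K^{18}$. Apply Lemmas~\ref{lem:reg}, \ref{lem:circuit} and~\ref{lem:round}.
\end{proof}

\section{From One Coin Toss to Many}\label{sec:coin}

\subsection{The Expansion Stage}

A \emph{string test of length $k$} has a variable for every binary string $h$ of length less than $k$, all with the same picker. She chooses bits in succession, using the variable $h$ after the prefix $h$. For each $j=0,\dots,k-1$, the test has one reward block and one signal block. In both, the picker first chooses a prefix $h$ of length $j$. The block then proceeds as a block for the variable $h$, so the monitor learns $h$. The signal block observes $h$ itself and has $E=\{(0,0),(1,1)\}$. Thus $2k$ blocks serve $2^k-1$ variables, and this saving is what allows the randomness to grow.

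Let $r=36\log_2K$, so that $2^r=m^2$. The \emph{expansion stage} contains two string tests with opposite pickers, a \emph{source test} of length $r$ and a \emph{seed test} of length $2r$. After the exit, one picker chooses her whole source string. The other then chooses her whole seed string without observing the source. These moves use the information sets of the tests, so neither picker knows that the exit has occurred. The $6r$ blocks and the exit fit in the stage, and there are at most $12K^{72}\le K^{73}$ cells.

\begin{lemma}\label{lem:expand}
Suppose that an $\varepsilon$-equilibrium enters the expansion stage with $\rho\ge\varepsilon m^8$, and that the stage is regular at the entry weights $w$. Then, in each of its tests, every full string has probability within a factor $1\pm10^{-3}$ of $2^{-k}$ under the picker's behavior, where $k$ is the length of the test.
\end{lemma}
\begin{proof}
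Fix one test. Let $\pi(h)$ be the product of the picker's behavioral probabilities along $h$, and put $\xi_h=2x_h-1$ and $\eta_h=2y_h-1$. The guess at $h$ is correct with probability $(1+\xi_h\eta_h)/2$.

Fix a variable $h_0$ with $\pi(h_0)\ge4^{-k}$, and note that $4^{-k}\ge m^{-8}$. We consider deviations at the variables $h$ that extend or equal $h_0$, and in their cells. All sums below run over these $h$. Divide weighted payoffs by $\pi(h_0)$, so that every such deviation gains at most $1$. The numbers $p_h=\pi(h)/\pi(h_0)$ sum to $1$ over each length. Let $C_h$ be the number $C$ of the reward block serving $h$. It depends only on the length of $h$.

First, let the picker switch to fair independent bits and optimal final choices. Every guess is then wrong with probability $1/2$, whatever the monitor's behavior. Comparing with her current payoff by~\eqref{eq:R} and the trivial bound gives
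\begin{equation}\label{eq:pick}
\sum_hp_hC_h\xi_h\eta_h\le O(kK^{13}).
\end{equation}

Second, let the picker optimize only her final choices. This shows that the values of $\Delta$ in the cells $(h,a)$, weighted by $\pi(ha)/\pi(h_0)$, sum to at most $1$. By~\eqref{eq:Q}, any change of guesses alters the monitor's payoff from the reward blocks by $O(kK^{12})$.

Third, let the monitor guess a most likely bit at every $h$ and optimize his final choices. His guess at $h$ is then correct with probability $(1+|\xi_h|)/2$. The terms $|\xi_h|-\xi_h\eta_h$ are nonnegative, and every signal block has total weight at least $K^{13}/2$. Hence~\eqref{eq:Y} gives
\begin{equation}\label{eq:mon}
\sum_hp_h\big(|\xi_h|-\xi_h\eta_h\big)=O(k/K).
\end{equation}

Multiply each term of~\eqref{eq:mon} by $C_h=\Theta(K^{14})$ and add~\eqref{eq:pick}. This yields $\sum_hp_hC_h|\xi_h|=O(kK^{13})$, and therefore $|\xi_{h_0}|=O(k/K)$. In particular, both bits at $h_0$ have probability at least $1/4$. Induction from the empty prefix now shows that $\pi(h)\ge4^{-|h|}$ and $|\xi_h|=O(k/K)$ for every variable $h$. A full string thus has probability $2^{-k}(1+O(k^2/K))$, and $k\le72\log_2K$.
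\end{proof}

\subsection{The Opening}

The first stage has order $K_0$ and needs $m_0=K_0^{18}$ entries. Since $m_0$ is a constant, we can produce them by relying on a constant number of favorable payoffs.

The \emph{opening} uses two of the $q$ chance actions, called \emph{test} and \emph{go}. Player~1 chooses $e\in\{0,1\}$ without knowing which of the two occurred. After \emph{test}, player~2 guesses $e$, and the game ends. After \emph{go}, player~2 chooses $b\in\{0,\dots,m_0-1\}$ without seeing $e$. If $e=1$, player~3 guesses $b$, and the game ends. If $e=0$, play reaches entry $b$ of an expansion stage of order $K_0$ with active players 1 and~3.

We call the payoffs \emph{favorable} if they satisfy the following conditions.
\begin{itemize}
\item After \emph{test}, player~1 gets $-10$ if the guess is correct and $10$ otherwise. Player~2 gets $2$ for a correct guess of $0$, $1$ for a correct guess of $1$, and $0$ otherwise.
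\item After \emph{go} and $e=1$, player~1 gets $0$. Players 2 and 3 get $(-10,1)$ if the guess is correct and $(10,0)$ otherwise.
\item After \emph{go}, $e=0$ and $b\ne0$, player~2 gets $-10$ at every terminal history.
\end{itemize}
The number of prescribed payoffs depends only on $K_0$. So this event has a constant probability $p_0>0$.

\begin{lemma}\label{lem:open}
There is a constant $\varepsilon_0>0$ such that, if the payoffs are favorable and $q\varepsilon\le\varepsilon_0$, every $\varepsilon$-equilibrium enters the first stage with $\rho\ge1/(4qm_0)$ and $\|w-\mathbf 1\|_\infty\le K_0^{-7}$.
\end{lemma}
\begin{proof}
Take $\rho=\Pr[e=0]/(qm_0)$ and $w_b=m_0\Pr[b]$. Let $v_1$ be the expected payoff of player~1 after \emph{go} and $e=0$. Let $v_2$ be that of player~2 after \emph{go}, $e=0$ and $b=0$. The opening has four information sets. The best gain from a deviation at one of them, multiplied by $q$, is a fixed continuous function of the four distributions played there and of $(v_1,v_2)\in[-10,10]^2$. By compactness, it suffices to show that zero gains force $\Pr[e=0]=1/3$ and a uniform $b$.

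If $\Pr[e=0]\ne1/3$, player~2 has a unique best guess, and the guessed bit has positive probability. By switching from that bit to the other, player~1 gains $20$ after \emph{test} and loses at most $10$ after \emph{go}. Hence $\Pr[e=0]=1/3$.

Let $\beta_b$ be the probability that player~3 guesses $b$. After \emph{go}, player~2 earns
\[
\tfrac23(10-20\beta_b)-\tfrac{10}3\quad\text{from }b\ne0,\qquad
\tfrac23(10-20\beta_0)+\tfrac13v_2\quad\text{from }b=0 .
\]
Player~3 guesses only values of maximal probability. If $b$ is not uniform, some value is never guessed and earns at least $10/3$. Every guessed value is played, so it must also earn at least $10/3$. This excludes guesses $b\ne0$. But then $\beta_0=1$, and $b=0$ earns at most $-10/3$, a contradiction.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $n\ge3$ and $q\ge2$. From an instance of \textsc{Pure-Circuit} with node set $V$, one can construct a form $F\in\mathcal F(n,q)$ in time polynomial in $|V|$ and $q$. With probability at least $1-e^{-cq}$, every $|F|^{-3}$-equilibrium of $\Gamma(F)$ yields a solution of the instance in polynomial time.
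\end{theorem}
\begin{proof}
\textbf{(Construction)}: Only players 1, 2 and 3 move. Put $K_{\ell+1}=K_\ell^2$ and $m_\ell=K_\ell^{18}$, so that $m_{\ell+1}=m_\ell^2$ and $\prod_{j<\ell}m_j\le m_\ell$. Let $L\ge1$ be the least index with $K_L\ge|V|^2$ and $m_L^{-8}\le\varepsilon_0$.

The stage that follows the opening has level $0$. A stage of level $\ell$ has order $K_\ell$. It is an expansion stage if $\ell<L$ and a circuit stage if $\ell=L$. An expansion stage of level $\ell$ has one \emph{child} of level $\ell+1$ for each of its $m_{\ell+1}^2$ seed strings $s$. The entries of this child are the $m_{\ell+1}$ histories consisting of the exit, an arbitrary source string, and $s$. All children of a stage have the same layout, with entries indexed by source strings.

The active players of a child are the seed picker and the player who was inactive in the parent. Neither has observed the source string, so each has the same record at all entries of the child. Within a stage, every information set determines its owner's earlier moves in that stage. Hence the form has perfect recall.

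The form $F$ consists of $\lfloor q/2\rfloor$ copies of this construction, with disjoint pairs of chance actions and disjoint information sets. A leftover chance action ends the game. Each copy has at most $m_{\ell+1}^2$ stages of level $\ell$, each of size polynomial in $K_\ell$. Since $K_L$ is polynomial in $|V|$, the construction takes polynomial time. Counting entries of circuit stages gives $|F|\ge qm_L^3/3$, so
\begin{equation}\label{eq:eps}
\varepsilon:=|F|^{-3}\le q^{-1}m_L^{-8}.
\end{equation}

\textbf{(Probability)}: Call a copy \emph{good} if the following three events occur.
\begin{enumerate}
\item[(a)] Its payoffs are favorable.
\item[(b)] Its first stage is regular at every $w$ with $\|w-\mathbf 1\|_\infty\le K_0^{-7}$.
\item[(c)] For every $1\le\ell\le L$, every stage of level $\ell-1$ and every $w\in[1/2,2]^{m_\ell}$, some child of that stage is regular at $w$.
\end{enumerate}
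Event (b) has probability at least $1/2$ by Lemma~\ref{lem:reg}. For (c), take a grid of mesh $K_\ell^{-7}$ in $[1/2,2]^{m_\ell}$, which has at most $m_\ell^{m_\ell}$ points. Fix a parent and a grid point. The $m_\ell^2$ children have independent payoffs, and each satisfies the conclusion of Lemma~\ref{lem:reg} at this point with probability at least $1/2$. Therefore (c) fails with probability at most
\[
\sum_{\ell\ge1}m_\ell^2\cdot m_\ell^{m_\ell}\cdot2^{-m_\ell^2}\le\tfrac14 .
\]
Player~2 is inactive in the first stage, so (a) involves no payoff on which (b) or (c) depends. A copy is thus good with probability at least $p_0/4$. The copies are independent, and there are at least $q/3$ of them. With $c=p_0/12$, some copy is good with probability at least $1-e^{-cq}$.

\textbf{(Decoding)}: Fix a good copy and any $\varepsilon$-equilibrium. We claim that every level $\ell$ has a stage that is entered with flat $w$ and $\rho\ge q^{-1}m_\ell^{-8}$, and that is regular at $w$. For $\ell=0$, this follows from (a), (b), \eqref{eq:eps} and Lemma~\ref{lem:open}.

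Take such a stage of level $\ell<L$. By~\eqref{eq:eps}, $\rho m_\ell^{-8}\ge q^{-1}m_{\ell+1}^{-8}\ge\varepsilon$, so Lemma~\ref{lem:expand} applies. Let $\pi$ and $\pi'$ be the distributions of the source and the seed. Entry $b$ of child $s$ has probability $\rho w_0\pi(b)\pi'(s)=\rho'_sw'_b$, where
\[
w'_b=m_{\ell+1}\pi(b),\qquad
\rho'_s=\frac{\rho w_0\pi'(s)}{m_{\ell+1}}\ge\rho\,m_{\ell+1}^{-4}\ge q^{-1}m_{\ell+1}^{-8}.
\]
The vector $w'$ is flat. It may depend on all payoffs of the game, but it is the same for every seed $s$. By (c), some child is regular at $w'$. This proves the claim.

At level $L$ we have $\rho\ge\varepsilon$, so Lemma~\ref{lem:circuit} gives a circuit stage whose vector $x$ is consistent. To decode, round $x$ in every circuit stage as in Lemma~\ref{lem:round}, and return an assignment that satisfies all gates.
\end{proof}

\section{Limits on Path-Following Methods}\label{sec:limits}

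We say that an algorithm \emph{guarantees success probability $p$} on a class if, for every sufficiently large form $F$ in the class, it returns an $|F|^{-3}$-equilibrium of $\Gamma(F)$ with probability at least $p$. The probability is over the payoffs and the algorithm's own random choices.

\begin{corollary}\label{cor:alg}
Assume that some problem in PPAD has no randomized algorithm with expected polynomial running time. For fixed $n\ge3$ and $q\ge2$, the supremum of the success probabilities that polynomial-time algorithms guarantee on $\mathcal F(n,q)$ lies between $21^{-nq}$ and $e^{-cq}$. On $\bigcup_q\mathcal F(2,q)$, this supremum is zero.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:easy}. Suppose that an algorithm guarantees $p>e^{-cq}$. Given an instance of \textsc{Pure-Circuit}, build the form of Theorem~\ref{thm:main}, draw the payoffs, run the algorithm and decode. For large instances, this yields a solution with probability at least $p-e^{-cq}$. Solutions can be checked, so repetition takes expected polynomial time. By Theorem~\ref{thm:pc}, this contradicts the assumption. For two players, use Theorem~\ref{thm:two} in the same way.
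\end{proof}

We now apply this to the first barrier system of Hou~\cite[System~(8)]{Hou}, together with its perturbation $\alpha$. Let $\varpi_I$ be the sequence leading to an information set $I$ of player $i$. Let $D_i$ be the set of her nonempty sequences that lead to no further information set, and let $g^i(\varpi,\gamma^{-i})$ be the coefficient of $\gamma^i(\varpi)$ in $g^i(\gamma)$. Given a strictly positive starting profile $\gamma^0\in\Lambda$, the system asks for $\gamma\in\Lambda$, $\lambda>0$ and $\nu$ such that
\begin{equation}\label{eq:hou}
\begin{aligned}
&(1-t)g^i(\varpi,\gamma^{-i})+\mathbf 1[\varpi\in D_i]\big(\lambda^i(\varpi)-t\big)-\nu^i_I+\sum_{J:\,\varpi_J=\varpi}\nu^i_J=t(1-t)\alpha(\varpi),\\
&\gamma^i(\varpi)\lambda^i(\varpi)=t\gamma^{0i}(\varpi)\quad\text{if }\varpi\in D_i,
\end{aligned}
\end{equation}
for every player $i$ and every sequence $\varpi=\varpi_Ia$ of that player.

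\begin{corollary}\label{cor:hou}
Under the assumption of Corollary~\ref{cor:alg}, its upper bounds also hold for the task of finding a profile in $\Lambda$ within $\ell_\infty$-distance $|F|^{-5}$ of the $\gamma$-component of a solution of~\eqref{eq:hou} with $0<t\le|F|^{-5}$ and $\|\alpha\|_1\le1$. The algorithm may choose $\gamma^0$ and $\alpha$ after seeing the payoffs.
\end{corollary}
\begin{proof}
Fix $\tilde\gamma^i\in\Lambda^i$. Multiply the first equation by $\tilde\gamma^i(\varpi)-\gamma^i(\varpi)$ and sum over $\varpi$. The terms in $\nu$ cancel, because both plans satisfy the sequence-form constraints. The second equation then gives
\[
(1-t)\big(g^i(\tilde\gamma^i,\gamma^{-i})-g^i(\gamma)\big)
\le t\sum_{\varpi\in D_i}\big(\gamma^{0i}(\varpi)+\tilde\gamma^i(\varpi)\big)+t(1-t).
\]
For $t\le1/2$, the solution is therefore a $5t|F|$-equilibrium. Moving all plans by at most $\delta$ changes any expected payoff by at most $10n|F|\delta$. So the profile returned is a $(5+20n)|F|^{-4}$-equilibrium, and hence an $|F|^{-3}$-equilibrium when $F$ is large.
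\end{proof}

\section{Conclusion}\label{sec:concl}

Under the payoff law used in~\cite{Hou}, the form alone can carry a PPAD-hard problem. For any fixed number of players from three on, forms without chance are easy with probability tending to one, while one coin toss allows hardness with constant probability. As the number $q$ of chance actions grows, the guaranteed success probability decays like $e^{-\Theta(q)}$, unless PPAD has randomized polynomial-time algorithms. At inverse-polynomial accuracy, no choice of starting point, step size or corrector lets the barrier path escape this bound.

Two cases remain open. The first is that of two players and a bounded number of chance actions, since our expansion needs a third player to hold the hidden string. The second is that of continuous payoff laws without chance, since Theorem~\ref{thm:easy} relies on the largest payoff having positive probability.

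\appendix
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

We use two classical facts about a sum of $d$ independent random variables. If each is at most $M$ in absolute value, the sum deviates from its mean by more than $s$ with probability at most $2\exp(-s^2/(2dM^2))$~\cite{Hoeffding}. If they are uniformly bounded and their variances are bounded away from zero, the distribution function of the standardized sum is within $O(d^{-1/2})$ of the standard normal one (the Berry--Esseen theorem~\cite{Feller}).

Fix a reward cell. For a group $j$ and a final choice $l\in\{0,1\}$, define the following sums of terminal payoffs, each weighted by $w$.
\begin{itemize}
\item $A_{jl}$ sums the picker's payoffs after the anchor entries and the choice $l$.
\item $U_{jl}$ and $U'_{jl}$ sum the picker's and the monitor's payoffs, respectively, after the ordinary entries, a wrong guess and the choice $l$.
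\item $X_j$ and $X'_j$ sum their payoffs after the ordinary entries and a correct guess.
\end{itemize}
Let $z_{jl}$ be the probability of choice $l$ in group $j$. Then
\[
R(\omega,z)=\sum_j\Big((1-\omega)X_j+\sum_lz_{jl}(A_{jl}+\omega U_{jl})\Big),\qquad
Q_a=\sum_jX'_j,\qquad Q_{1-a}(z)=\sum_{j,l}z_{jl}U'_{jl}.
\]

\textbf{(Fixed weights)}: Take $w=w^0$ and a fixed $\omega\in[0,1]$. Let
\[
d_j=A_{j1}-A_{j0}+\omega(U_{j1}-U_{j0}),
\]
and put $l_j=1$ if $d_j\ge0$ and $l_j=0$ otherwise. Call group $j$ \emph{close} if $|d_j|\le2$. Conditioning on the $U_{jl}$ and applying the Berry--Esseen theorem to the $K^4$ anchors shows that a group is close with probability $O(K^{-2})$. Variance bounds give $\mathbb E|A_{jl}|=O(K^2)$ and $\mathbb E|U_{jl}|,\mathbb E|U'_{jl}|=O(K^3)$. Together with the Berry--Esseen theorem, they give
\[
\mathbb E\max_lU_{jl}=\tfrac12\mathbb E|U_{j1}-U_{j0}|=\Theta(K^3).
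\]
Define $C=\sum_j\mathbb E\max_lU_{jl}=\Theta(K^{14})$. This number is the same for all cells of the block.

The monitor's payoffs are independent of the picker's, and hence of $d_j$. So the three sums $\sum_jX_j$, $\sum_jX'_j$ and $\sum_jU'_{jl_j}$ have mean zero, and
\[
\mathbb E\sum_j\max_l(A_{jl}+\omega U_{jl})=\omega C+O(K^{13}),\qquad
\mathbb E\sum_{j\text{ close}}|U'_{j1}-U'_{j0}|=O(K^{12}).
\]
Each of these five sums has $K^{11}$ independent terms of size $O(K^6)$. It lies within $K^{12}$ of its mean except with probability $e^{-\Omega(K)}$. By a union bound, with probability $1-e^{-\Omega(K)}$ this holds for all cells and all multiples $\omega$ of $K^{-7}$ in $[0,1]$. Assume that it does.

\textbf{(Nearby weights)}: Let $\|w-w^0\|_\infty\le K^{-7}$, let $\omega$ be arbitrary, and let $\omega^0$ be a nearest multiple of $K^{-7}$. Keep $C$, the choices $l_j$ and the close groups as defined at $(w^0,\omega^0)$. Passing to $(w,\omega)$ changes each group quantity by $O(1/K)$, each of the five sums by $O(K^{10})$, and $\omega C$ by $O(K^7)$. This proves~\eqref{eq:R}, and also~\eqref{eq:Q} for $\hat a=a$.

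In a group that is not close, choice $l_j$ remains better for the picker by at least $1$. Therefore $\sum_{j\text{ not close}}z_{j,1-l_j}\le\Delta(\omega,z)$, and
\begin{align*}
|Q_{1-a}(z)|&\le\Big|\sum_jU'_{jl_j}\Big|+\sum_{j\text{ close}}|U'_{j1}-U'_{j0}|+40K^6\sum_{j\text{ not close}}z_{j,1-l_j}\\
&\le O(K^{12})+40K^6\Delta(\omega,z).
\end{align*}
This proves~\eqref{eq:Q} for $\hat a=1-a$.

\textbf{(Signal cells)}: At $w^0$, the value $Y$ is a sum of $K^{13}$ independent terms of size at most $20$. The term of entry $b$ has mean $\bar uw^0_b$ if $(a,\hat a)\in E$ and mean zero otherwise. Thus $Y$ lies within $K^{12}$ of its mean except with probability $e^{-\Omega(K^{11})}$. Passing from $w^0$ to $w$ changes the left side of~\eqref{eq:Y} by $O(K^6)$. A union bound over the cells proves~\eqref{eq:Y}. Taking $\kappa$ large enough to cover the absolute constants above proves the lemma. \qed

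\begin{thebibliography}{99}
\bibitem{Kuhn} H.~W. Kuhn. Extensive games. \emph{Proc. Natl. Acad. Sci. USA} 36, 570--576 (1950).
\bibitem{Nash} J.~F. Nash. Equilibrium points in $n$-person games. \emph{Proc. Natl. Acad. Sci. USA} 36, 48--49 (1950).
\bibitem{vS} B. von Stengel. Efficient computation of behavior strategies. \emph{Games Econ. Behav.} 14, 220--246 (1996).
\bibitem{KMvS} D. Koller, N. Megiddo, B. von Stengel. Efficient computation of equilibria for extensive two-person games. \emph{Games Econ. Behav.} 14, 247--259 (1996).
\bibitem{vSET} B. von Stengel, A. van den Elzen, D. Talman. Computing normal form perfect equilibria for extensive two-person games. \emph{Econometrica} 70, 693--715 (2002).
\bibitem{Hou} Y. Hou. Two sequence-form interior-point differentiable path-following method to compute Nash equilibria. arXiv:2604.12558 (2026).
\bibitem{DGP} C. Daskalakis, P.~W. Goldberg, C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39, 195--259 (2009).
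\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM} 56(3) (2009).
\bibitem{GPS} P.~W. Goldberg, C.~H. Papadimitriou, R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions. \emph{ACM Trans. Econ. Comput.} 1(2) (2013).
\bibitem{BBHR} S. Boodaghians, J. Brakensiek, S.~B. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. In \emph{Proc. FOCS} (2020).
\bibitem{BVV} I. B\'ar\'any, S. Vempala, A. Vetta. Nash equilibria in random games. \emph{Random Struct. Algorithms} 31, 391--405 (2007).
\bibitem{AB} I. Arieli, Y. Babichenko. Random extensive form games. \emph{J. Econ. Theory} 166, 517--535 (2016).
\bibitem{AM} R.~J. Aumann, M. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press (1995).
\bibitem{NZ} N. Nisan, D. Zuckerman. Randomness is linear in space. \emph{J. Comput. Syst. Sci.} 52, 43--52 (1996).
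\bibitem{CY} M. Coudron, H. Yuen. Infinite randomness expansion with a constant number of devices. In \emph{Proc. STOC} (2014).
\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{Proc. FOCS} (2022).
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30 (1963).
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edn., Section~XVI.5. Wiley (1971).
\end{thebibliography}

\end{document}
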